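# Evaluation Without an Unbiased Group: What Two Biased Score Distributions Reveal

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Celis, Kumar, Mehrotra, and Vishnoi, an evaluation turns a distribution of true utility into a distribution of scores by minimizing a risk-averse loss under an entropy constraint. To fit the model, one treats the scores of one group as the truth and chooses the loss by hand. We ask what can be learned when no group is evaluated accurately and the loss is unknown.

We show that two groups facing different risk aversion determine the true distribution, the loss up to scale, and all parameters. This holds within a nonparametric class containing the absolute, Huber, and squared losses, under a mild condition on the truth. One level of risk aversion does not suffice. We also characterize the losses in this class that remain identifiable among all losses, or among all convex losses.

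Identification is expensive. For bounded utilities and near-quadratic losses, the minimax error in the true utility of the top candidates is of order exactly $(\ln n)^{-1/2}$, given $n$ scores per group. In contrast, the scores that an intervention would produce can be predicted at a polynomial rate.

## 1 Introduction

An audit of an admissions or hiring process usually starts from the scores received by two groups. The true utilities behind the scores are not recorded. A common remedy is to regard the advantaged group's scores as accurate and to measure bias against them.

Celis, Kumar, Mehrotra, and Vishnoi [4] take this route when fitting their model of evaluation. In that model all groups share one true distribution. Each group's scores depend on a loss function, a risk-averseness parameter $\alpha$ that multiplies the cost of overestimation, and an entropy level $\tau$. Their experiments equate the truth with the advantaged group's scores and select the loss from the shape of the data.

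The model itself gives a reason to doubt the first choice. Under squared loss, a group that faces no risk aversion receives Gaussian scores whatever its true distribution is. This leads to our question: *if every group's scores are distorted, and the loss is unknown, do the scores still determine the truth?*

**Related work.** In the multiplicative-bias model [11] and the implicit variance model [8], the answer is no. A common scale factor, or a common amount of Gaussian noise, can be moved from the evaluation into the truth. For the model of [4], we know of no earlier identification or sample-complexity result. Econometric methods recover a forecaster's loss from forecasts together with realized outcomes [7, 14], but here the outcomes are what is missing.

Our problem leads to deconvolution with an unknown kernel. Kotlarski's lemma [12] and its recent extensions [3, 9] solve such problems from joint measurements of the same individual. Delaigle and Hall [5] use the phase of a characteristic function when the noise is symmetric. We see two unpaired populations, the kernel is unbounded, and the convolution appears inside an exponential.

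Our proofs draw on several earlier ideas. Eliminating a common input from two channels is standard in signal processing [18], as is recovering a minimum-phase filter from its phase [1, 10]. The corresponding step in Section 5.3 is a simple relative of the uniqueness of Wiener–Hopf factorizations [6], and we claim no novelty for that step. Our stability proof combines an exponential expansion in the spirit of Schwartz [17], a contour shift in the spirit of Newman [16], and an inequality of Borwein and Erdélyi [2].

**Our contributions.** We prove that two groups with different $\alpha$ determine the whole model when the loss is concave or has a concave derivative (Theorem 3.1). Thus unequal treatment is what makes an audit possible. We then determine exactly which of these losses can be distinguished from all competing losses, or from all convex ones (Theorem 3.2). For $|x-v|^p$ the thresholds are $p=1$ and $p=2$, respectively.

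Our main technical result is a sharp sample complexity. Estimating the true utility of the top candidates to accuracy $\varepsilon$ takes $\exp(\Theta(\varepsilon^{-2}))$ scores (Theorem 3.3). The upper bound requires no smoothness of the true distribution and no condition on the zeros of its characteristic function. Polynomially many scores suffice if the loss is known, or if the aim is to predict scores after an intervention (Theorem 3.4).

## 2 Model

For a function or measure $\sigma$ on $\mathbb R$, write $\check\sigma$ for its reflection, $D\sigma$ for its distributional derivative, and $\hat\sigma(z)=\int e^{-zu}\,\sigma(du)$ for its Laplace transform. For a measure, $\|\sigma\|$ is its total variation norm. We write $\delta$ for the unit mass at $0$ and $F_\mu$ for the c.d.f. of $\mu$.

**Step 1: The evaluation process.** We use the model of [4] on $\mathbb R$ with $\ell(x,v)=L(|x-v|)$. A *loss* is a continuous, strictly increasing function $L$ on $[0,\infty)$ with $L(0)=0$ and $\liminf_{u\to\infty}L(u)/\ln u>0$. We set $L(u)=0$ for $u<0$.

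Let $\mu$ be the distribution of true utility. The expected costs of overestimation and underestimation at score $x$ are
$$A(x)=(L*\mu)(x),\qquad B(x)=(\check L*\mu)(x),$$
which we assume finite. Given $\alpha>0$ and $\tau\in\mathbb R$, the evaluation minimizes $\int(\alpha A+B)f$ over densities $f$ with differential entropy at least $\tau$. Under the conditions of [4, Theorem 3.1], the solution is
$$f(x)\propto\exp\big(-(\alpha A(x)+B(x))/\gamma\big)\tag{1}$$
for some $\gamma>0$, and its entropy is $\tau$. Conversely, by nonnegativity of relative entropy, a density (1) with entropy $\tau$ is the unique solution. We therefore take (1) as the definition of an output and index outputs by $(\alpha,\gamma)$.

**Step 2: Two groups.** An *instance* is a tuple $\mathcal I=(\mu,L,\alpha_1,\alpha_2,\gamma_1,\gamma_2)$ for which (1) defines outputs $f_1,f_2$ of finite entropy. The auditor knows none of its entries.

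A *rival* of $\mathcal I$ is an instance with the same two outputs. Two instances are *equivalent* if they differ only by a common rescaling of $L,\gamma_1,\gamma_2$. For a second instance we always write $\nu$ for the truth and $M$ for the loss, and put tildes on the other quantities.

**Step 3: Classes of losses.** Let $\mathcal L_1$ consist of the concave losses, and $\mathcal L_2$ of the convex losses whose derivative is concave on $(0,\infty)$. A loss in $\mathcal L_1\cup\mathcal L_2$ is *regular*. Examples are $u^p$ for $0<p\le2$, the Huber loss, $\ln\cosh u$, and $\ln(1+u)$.

Let $\mathcal M_1$ consist of all losses and $\mathcal M_2$ of all convex losses. Thus $\mathcal L_k\subset\mathcal M_k$, and $D^kM$ is a positive measure for $M\in\mathcal M_k$. We call $L\in\mathcal L_k$ *lattice* if, for some $a>0$, $D^kL$ is a function that is constant on each interval $(ja,(j+1)a)$.

**Step 4: Samples.** Fix $K\ge2$. Let $\mathcal P_K$ be the set of instances such that:

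- $\mu$ is supported in $[-1,1]$;
- $D^2L$ is a function that is nonincreasing on $(0,\infty)$, with values there in $[1,K]$;
- $\alpha_i,\gamma_i\in[1/K,K]$ and $|\alpha_1-\alpha_2|\ge1/K$.

The squared loss is allowed. The auditor receives $n$ independent scores from each group. For selection, the relevant quantity is the true utility held by the best fraction $r$ of the population:
$$\mathrm{Top}_\mu(r)=\int_{1-r}^1F_\mu^{-1}=\min_t\Big\{rt+\int(v-t)_+\,\mu(dv)\Big\}.$$
Put $d_{\rm top}(\mu,\nu)=\sup_r|\mathrm{Top}_\mu(r)-\mathrm{Top}_\nu(r)|$. The second formula gives
$$d_{\rm top}(\mu,\nu)\le\sup_t\Big|\int_t^\infty(F_\mu-F_\nu)\Big|\le \int|F_\mu-F_\nu|=:d_{\rm W}(\mu,\nu),\tag{2}$$
where $d_{\rm W}$ is the Wasserstein distance.

## 3 Theoretical results

**Identification.** We first suppose that both outputs are known exactly.

**Theorem 3.1 (Two groups determine the instance).** *Let $\mathcal I$ have a regular loss and $\alpha_1\ne\alpha_2$. Suppose that the characteristic function of $\mu$ does not vanish identically on any interval. Then every rival with a regular loss is equivalent to $\mathcal I$.*

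The condition on $\mu$ holds if either tail has an exponential moment, since $\hat\mu$ is then analytic in a strip bordering the imaginary axis. In particular, it holds for Gaussian, Pareto, exponential, and Laplace distributions. The condition $\alpha_1\neq\alpha_2$ cannot be dropped (Example 4.1).

**Effect of enlarging the class of rivals.** Call $\mu$ *light-tailed* if $\int e^{\varepsilon|v|}\mu(dv)<\infty$ for some $\varepsilon>0$. Call $L$ *identifiable in $\mathcal M_k$* if, for every instance with loss $L$, light-tailed truth, and $\alpha_1\ne\alpha_2$, all rivals with loss in $\mathcal M_k$ are equivalent to it.

**Theorem 3.2 (Characterization of identifiable losses).** *Let $k\in\{1,2\}$ and $L\in\mathcal L_k$. Then $L$ is identifiable in $\mathcal M_k$ if and only if $L(u)=o(u^k)$ as $u\to\infty$ and $L$ is not lattice.*

Together with Example 4.3, this settles the power losses. The loss $u^p$ is identifiable among all losses exactly when $p<1$. For $p\ge1$, it is identifiable among convex losses exactly when $p<2$.

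**Effect of finite samples.** In the next two theorems and in Section 6, $c$ and $C$ denote positive constants that depend only on $K$ and may change between occurrences.

**Theorem 3.3 (Minimax rate for the truth).** *For all sufficiently large $n$,*
$$\frac{c}{\sqrt{\ln n}}\le\inf_{\mu_n}\ \sup_{\mathcal I\in\mathcal P_K}\mathbb E\,d_{\rm top}(\mu_n,\mu)\le\frac{C}{\sqrt{\ln n}},$$
*where the infimum is over all estimators. For $d_{\rm W}$, the same lower bound holds, and the upper bound holds with an extra factor $\ln\ln n$.*

The interventions studied in [4] multiply a group's $\alpha$ by a factor or change its $\tau$. Let $f_{s,\tau}$ be the output with risk-averseness $s\alpha_2$ and entropy $\tau$.

**Theorem 3.4 (Two tasks with polynomial rates).** *Uniformly over $\mathcal P_K$:*

*(a) There are estimators of the densities $f_{s,\tau}$, for $s\in[1/K,K]$ and $|\tau|\le K$, whose largest total variation error has expectation at most $Cn^{-c}$.*

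*(b) If $L$ is known, there is an estimator with $\mathbb E\,d_{\rm W}(\mu_n,\mu)\le Cn^{-c}$.*

The upper bound in Theorem 3.3 has four steps. (i) The scores reveal $A$ and $B$, up to scale, on a window of length $W\asymp\sqrt{\ln n}$. (ii) Two instances that agree there give a signed measure $h$ of bounded mass for which $h*\nu$ nearly vanishes on the window. (iii) After smoothing at scale $1/S$, this measure is close to an exponential polynomial with $O(S)$ terms. Such a function cannot concentrate, so its size near the origin is $O(S/W)$. (iv) Summing over dyadic $S$ bounds the distance between the two truths by $O(1/W)$.

## 4 Specific examples

**Example 4.1 (One level of risk aversion is not enough).** Let $L$ be the Huber loss, so that $D^2L=\mathbf 1_{[0,1]}$, and let $M(u)=u_+$. Fix $\alpha$ and define the probability density
$$\pi_\alpha=(\alpha\mathbf 1_{[0,1]}+\mathbf 1_{[-1,0]})/(\alpha+1).$$
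The functions $\alpha L+\check L$ and $(\alpha M+\check M)*\pi_\alpha$ have the same second derivative, and both have slope $-1$ near $-\infty$. Hence they differ by a constant.

So, for every $\mu$ with finite mean, Huber loss with truth $\mu$ and absolute loss with truth $\mu*\pi_\alpha$ give the same output at this $\alpha$ and every $\tau$. Both losses are regular. The two true means differ by $(\alpha-1)/(2\alpha+2)$.

The next construction gives pairs that agree for all $\alpha$ at once. Put $\sigma_\omega(u)=\omega\sin(\omega u)\mathbf 1_{u\ge0}$.

**Lemma 4.2 (Hiding an oscillation in the loss).** *Let $L$ be a loss of at most polynomial growth, $\omega>0$, and $t\in\mathbb R$. Let $g$ be an even $C^2$ probability density that is Gaussian or compactly supported. Set*
$$\mu=g+(1+t)\omega^{-2}g'',\qquad \nu=g+\omega^{-2}g'',\qquad M=(1+t)L-t\,L*\sigma_\omega .$$
*Then $M*\nu=L*\mu$ and $\check M*\nu=\check L*\mu$.*

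*Proof.* Since $\sigma_\omega+\omega^{-2}D^2\sigma_\omega=\delta$, we have $\sigma_\omega*\nu=g$. Hence $M*\nu=L*((1+t)\nu-tg)=L*\mu$, all integrals being absolutely convergent. Reflection gives the second identity, because $\mu$ and $\nu$ are even. ∎

**Example 4.3 (A bimodal rival of the Gaussian).** Take $g$ standard Gaussian, $\omega=1$, $t=-1$, and $L(u)=u^2$. Then
$$\mu=g,\qquad \nu(v)=v^2g(v),\qquad M(u)=u^2-2(1-\cos u).$$
The loss $M$ is convex. Thus a standard Gaussian population under squared loss receives the same scores as a bimodal population of variance $3$ under $M$, for every $\alpha$ and $\tau$.

The same construction works for $L(u)=u^p$ with $p\ge k$. In that case $D^kM$ is the convolution of the positive measure $D^{k+1}L$ with $(1-\cos u)\mathbf 1_{u\ge0}$, so $M\in\mathcal M_k$.

## 5 Identification from two outputs

We first separate the costs of overestimation and underestimation. We then record properties of the transform of a regular loss and prove Theorems 3.1 and 3.2.

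### 5.1 Separating the two costs

Write $a_i=\alpha_i/\gamma_i$, $b_i=1/\gamma_i$, and $V_i=-\ln f_i=a_iA+b_iB+\text{const}$. Then
$$V_1-\frac{b_1}{b_2}V_2=\Big(\frac{a_1}{a_2}-\frac{b_1}{b_2}\Big)a_2A+\text{const},\qquad \frac{a_1}{a_2}-\frac{b_1}{b_2}=\frac{b_1}{b_2}\Big(\frac{\alpha_1}{\alpha_2}-1\Big).\tag{3}$$

**Lemma 5.1 (Separation).** *Suppose that $\alpha_1\ne\alpha_2$. Every rival is equivalent to one for which, for some $\lambda>0$,*
$$M*\nu=L*\mu,\qquad\lambda\,\check M*\nu=\check L*\mu,\qquad\alpha_i=\lambda\tilde\alpha_i,\qquad\gamma_i=\lambda\tilde\gamma_i.\tag{4}$$

*Proof.* By monotone and dominated convergence, $A$ is continuous, tends to $0$ at $-\infty$, and tends to $\infty$ at $+\infty$. The same holds for $B$ with the two ends exchanged. So $V_1/V_2$ tends to $a_1/a_2$ at $+\infty$ and to $b_1/b_2$ at $-\infty$.

The outputs therefore determine both ratios. By (3) and $A(-\infty)=0$, they determine $a_2A$, and hence $a_1A$. Symmetrically, they determine $b_1B$ and $b_2B$. Thus $a_iA=\tilde a_i\tilde A$ and $b_iB=\tilde b_i\tilde B$. Rescale the rival so that $\tilde A=A$, and put $\lambda=\tilde b_2/b_2$. ∎

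It remains, in each identification proof, to deduce from (4) that $\lambda=1$, $M=L$, and $\nu=\mu$.

### 5.2 Properties of the transform of a regular loss

Let $L\in\mathcal L_k$. Then $D^kL=q_1\delta+l(u)\,du$, where $q_1\ge0$ and $l$ is nonnegative, nonincreasing on $(0,\infty)$, and integrable near $0$. Write $l(u)=q_0+\Pi((u,\infty))$ with $q_0\ge0$ and $\Pi$ a positive measure. Then $\int\min(1,u)\,\Pi(du)<\infty$, and Fubini's theorem gives
$$\phi(z):=z^{k+1}\hat L(z)=q_0+q_1z+\int(1-e^{-zu})\,\Pi(du),\qquad\operatorname{Re}z>0.\tag{5}$$
The following properties are read off from (5).

- **(P1)** The function $\phi$ extends continuously to $\operatorname{Re}z\ge0$. For $\operatorname{Re}z>0$, we have $\operatorname{Re}\phi(z)\ge\phi(\operatorname{Re}z)>0$. Also, $\phi$ is nondecreasing on $[0,\infty)$.
- **(P2)** We have $\phi(0)=0$ exactly when $L(u)=o(u^k)$.
- **(P3)** For $\xi\ne0$, $\operatorname{Re}\phi(i\xi)=0$ exactly when $q_0=0$ and $\Pi$ is carried by $(2\pi/\xi)\mathbb Z$. In that case $\phi(i\xi)=iq_1\xi$.

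By (P3), $\operatorname{Re}\phi(i\xi)$ has at most countably many zeros unless $\phi(z)=q_1z$. In all cases $\phi(i\xi)$ has at most countably many zeros. It has a zero with $\xi\ne0$ exactly when $L$ is lattice.

### 5.3 Proof of Theorem 3.1

Assume (4). Let $\phi$ and $\psi$ be the functions (5) of $L$ and $M$, each taken in its own class. Put $\Phi=z^3\hat L$ and $\Psi=z^3\hat M$, which also extend continuously to the imaginary axis.

For $L\in\mathcal L_k$, the distribution $D^{k+1}L$ is a finite measure plus a compactly supported distribution. Its Fourier transform is $\phi(i\xi)$, and the convolution theorem applies to it and $\mu$. The same holds for $M$ and $\nu$. Differentiating the first two identities in (4) three times therefore gives, on the imaginary axis,
$$\Psi\hat\nu=\Phi\hat\mu,\qquad\lambda\overline\Psi\hat\nu=\overline\Phi\hat\mu.\tag{6}$$
Taking absolute values at a point where $\Phi\hat\mu\ne0$ shows that $\lambda=1$. Eliminating $\hat\nu$ gives $(\Psi\overline\Phi-\overline\Psi\Phi)\hat\mu=0$. As $\hat\mu\neq0$ on a dense subset of the axis, $\Psi\overline\Phi$ is real on the whole axis. We claim that $R=\hat M/\hat L$ is constant.

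*Case 1: both losses lie in the same $\mathcal L_k$.* Here $R=\psi/\phi$. The claim is clear if both $\phi$ and $\psi$ are multiples of $z$. Otherwise, consider $\theta=\operatorname{Arg}\psi-\operatorname{Arg}\phi$, which is bounded and harmonic in the right half-plane by (P1).

At all but countably many points of the axis, $\phi$ and $\psi$ are nonzero, have nonnegative real parts, and at least one has positive real part. At these points $\theta$ has a limit in $(-\pi,\pi)$. The limit is $0$, because $\psi/\phi$ is real there. A bounded harmonic function with boundary values $0$ almost everywhere vanishes. So $R$ is real-valued and analytic, hence constant.

*Case 2: the losses lie in different classes.* The facts obtained so far are symmetric in the two instances, so assume $L\in\mathcal L_1$ and $M\in\mathcal L_2$. Concavity gives $L(x-v)\le L(x)+L(|v|)$ for $x>0$. With Fatou's lemma, this yields
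$$0<M'(\infty)\le\liminf_{x\to\infty}\frac{(M*\nu)(x)}x=\liminf_{x\to\infty}\frac{(L*\mu)(x)}x\le L'(\infty)<\infty.$$
Thus $D^2M$ is a finite measure, and $|\phi|\ge L'(\infty)>0$ by (P1). So $R=\widehat{D^2M}/\phi$ is bounded and continuous on the closed half-plane. It is real on the axis, so its imaginary part vanishes identically and it is constant.

In both cases (6) gives $\hat\mu=R\hat\nu$ on the axis outside a countable set, and then everywhere on it by continuity. Evaluating at $0$ gives $R=1$. Hence $M=L$ and $\nu=\mu$. ∎

### 5.4 Proof of Theorem 3.2

*Sufficiency.* Assume (4), with $M\in\mathcal M_k$ and $\int e^{\varepsilon|v|}\mu(dv)<\infty$. For real $z\in(0,\varepsilon)$, Tonelli's theorem gives
$$\hat M(z)\hat\nu(z)=\hat L(z)\hat\mu(z),\qquad\lambda\hat M(z)\hat\nu(-z)=\hat L(z)\hat\mu(-z).$$
The right sides are finite. So $\hat M$ converges for $\operatorname{Re}z>0$, $\hat\nu$ converges for $|\operatorname{Re}z|<\varepsilon$, and both identities hold for $0<\operatorname{Re}z<\varepsilon$.

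The function $R=\hat M/\hat L$ is analytic in the right half-plane by (P1). The function $Q=\hat\mu/\hat\nu$ is meromorphic in the strip $|\operatorname{Re}z|<\varepsilon$. On the overlap, $Q(z)=R(z)$ and $Q(-z)=\lambda R(z)$. Since $Q(0)=1$, we get $\lambda=1$. Therefore $R$ extends to an even meromorphic function on $\mathbb C$, with $R(0)=1$ and no poles off the imaginary axis.

Let $m=D^kM\ge0$, so that $R(z)=z\hat m(z)/\phi(z)$. For $x=\operatorname{Re}z>0$,
$$|\hat m(z)|\le\hat m(x)=R(x)\phi(x)/x.$$
By (P2), this is $o(1/x)$ as $x\downarrow0$. Since $L$ is not lattice, $\phi(i\xi)\ne0$ for $\xi\ne0$. Thus $R(x+i\xi)=o(1/x)$, which rules out a pole at $i\xi$. So $R$ is entire.

By (P1), $|R(z)|\le|z|\,\hat m(x)/\phi(x)$. The quotient $\hat m(x)/\phi(x)=R(x)/x$ is nonincreasing and is $O(1/x)$ near $0$. By evenness,
$$|R(z)|=O\big(|z|\,(1+|\operatorname{Re}z|^{-1})\big)$$
off the axis. Averaging the subharmonic function $|R|^{1/2}$ over unit discs gives $|R(z)|=O(1+|z|)$. So $R$ is affine. As it is even and $R(0)=1$, it equals $1$. Hence $M=L$ and $\nu=\mu$.

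*Necessity.* We apply Lemma 4.2 with $0<t\le1/2$ and $g$ Gaussian of variance $2/\omega^2$. Then $\mu$ and $\nu$ are distinct light-tailed probability densities. Outputs exist for small $\gamma_i$, by the growth condition on losses. It suffices to choose $\omega$ and $t$ so that $M\in\mathcal M_k$. We have
$$D^kM=(1+t)D^kL-t\,D^kL*\sigma_\omega.$$

If $L(u)\ne o(u^k)$, then $q_0>0$. The measure $D^kL$ is a finite measure plus a function of bounded variation. Since $\sigma_\omega$ and its primitive are bounded, $D^kL*\sigma_\omega$ is a bounded function. For $\omega=1$ and small $t$, we get $D^kM\ge(q_0/2)\,du$ on $[0,\infty)$.

If $L$ is lattice with step $a$, take $\omega=2\pi/a$. Full periods contribute nothing to $l*\sigma_\omega$, so $(l*\sigma_\omega)(u)=l(u)(1-\cos\omega u)$. Hence $D^kM=l(u)(1+t\cos\omega u)\ge l/2$.

In either case $M$ is a loss in $\mathcal M_k$. ∎

## 6 Recovery from samples

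In Sections 6.1–6.3 we fix two instances in $\mathcal P_K$ whose output c.d.f.s differ by at most $\eta$ in supremum norm, for each group. We put
$$W=c_0\sqrt{\ln(1/\eta)},$$
where $c_0=c_0(K)$ is small, and assume that $W$ exceeds a large constant depending on $K$. We show that the two truths are close. Sections 6.4 and 6.5 then prove the statistical upper and lower bounds.

### 6.1 What the outputs reveal on a window

In $\mathcal P_K$ we have $c\le V_i''\le C$ almost everywhere and $|V_i'(0)|\le C$. Since $e^{-V_i}$ integrates to $1$, it follows that
$$cx^2-C\le V_i(x)\le C(1+x^2),\qquad|f_i'(x)|\le C.\tag{7}$$

**Lemma 6.1 (Approximate separation).** *On $[-W,W]$,*
$$|a_2A-\tilde a_2\tilde A|+|b_2B-\tilde b_2\tilde B|\le Ce^{-W^2}.$$

*Proof.* Apply the inequality $\|u'\|_\infty^2\le2\|u\|_\infty\|u''\|_\infty$ to the difference of the c.d.f.s. It gives $\|f_i-\tilde f_i\|_\infty\le C\sqrt\eta$. By (7), for small $c_0$,
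$$|V_i-\tilde V_i|\le C\sqrt\eta\,e^{CW^2}\le e^{-2W^2}\quad\text{on }[-W,W].$$
Since $A=0$ on $(-\infty,-1]$,
$$\frac{b_1}{b_2}=\frac{V_1(-2)-V_1(-1)}{V_2(-2)-V_2(-1)},$$
and the numerator and denominator lie in $[c,C]$. So the two instances have the same value of $b_1/b_2$ up to $Ce^{-2W^2}$. The points $1$ and $2$ give the same conclusion for $a_1/a_2$.

In (3), the constant is fixed by $A(-1)=0$, and $|a_1/a_2-b_1/b_2|\ge c$. Hence $|a_2A-\tilde a_2\tilde A|\le CW^2e^{-2W^2}$ on the window. The argument for $B$ is symmetric. ∎

Next we invert one of the losses. In the notation of Section 5.2, $D^3L=l(0+)\delta-\Pi$, with $\|\Pi\|=l(0+)-q_0$ and $q_0\ge1$. This measure has the convolution inverse
$$U=\sum_{j\ge0}l(0+)^{-j-1}\,\Pi^{*j},\qquad\|U\|=1/q_0\le1.$$
Put $p_+=\tilde a_2/a_2$ and $p_-=\tilde b_2/b_2$, and define
$$h_+=p_+\,U*D^3M,\qquad h_-=p_-\,(U*D^3M)^\vee,\qquad e_\pm=h_\pm*\nu-\mu,$$
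where $^\vee$ denotes reflection. All four measures have norm at most $C$. The measure $h_+$ is supported in $[0,\infty)$, and $h_-$ in $(-\infty,0]$. Finally, put $G_+(u)=e_+((-\infty,u])$ and $G_-(u)=e_-((u,\infty))$.

**Lemma 6.2 (The residuals are small).**

*(a) If $|z|\le W/2$ and $\pm\operatorname{Re}z\ge0$, then $|\hat e_\pm(z)|\le Ce^{-(W-1)|\operatorname{Re}z|}$.*

*(b) $\int_{-2}^2|G_\pm|\le Ce^{-W^2/3}$.*

*Proof.* By reflection it suffices to treat $e_+$. Let $E=U*(p_+\tilde A-A)$. Then $e_+=D^3E$ and $G_+=D^2E$. The function $E$ vanishes on $(-\infty,-1]$, and $|E|\le Ce^{-W^2}$ on $(-\infty,W]$ by Lemma 6.1.

(a) Let $\zeta$ be a translate of a fixed smooth cutoff, equal to $1$ on $(-\infty,W-1]$ and to $0$ on $[W,\infty)$. Three integrations by parts give
$$\Big|\int\zeta(u)e^{-zu}\,e_+(du)\Big|\le CW^4e^{W/2}e^{-W^2}\le Ce^{-W^2/2}.$$
This is within the stated bound, since $\operatorname{Re}z\le W/2$. The integral with $1-\zeta$ in place of $\zeta$ is at most $C\|e_+\|e^{-(W-1)\operatorname{Re}z}$.

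(b) Mollify $G_+$ at scale $\varepsilon\le1$. This changes it by at most $C\varepsilon\|e_+\|$ in $L^1$. Since $G_+=D^2E$, the mollified function is at most $C\varepsilon^{-2}e^{-W^2}$ in absolute value on $[-2,2]$. Take $\varepsilon=e^{-W^2/3}$. ∎

### 6.2 The discrepancy cannot concentrate

Let $h=h_+-h_-$, so that $h*\nu=e_+-e_-$. We cannot divide by $\hat\nu$ on the imaginary axis, where it may have many zeros. We use two published results instead.

**Fact 6.3 (Borwein–Erdélyi [2], case $p=1$).** *Let $\mathcal V$ be a translation-invariant complex vector space of continuous functions on $\mathbb R$, of dimension $N$. If $P\in\mathcal V$ and $0<d<(b-a)/2$, then*
$$\sup_{[a+d,\,b-d]}|P|\le\frac{4N}{d}\int_a^b|P|.$$

**Fact 6.4 (Minimum modulus [13, Chapter I, Theorem 11]).** *There is an absolute constant $C_*$ with the following property. If $F$ is entire, $F(0)=1$, and $r>0$, then*
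$$\ln|F(z)|\ge-C_*\ln\max_{|w|=2er}|F(w)|$$
*for all $|z|\le r$ outside a family of discs whose radii sum to at most $r/8$.*

Let $J$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has a finite second moment, and its Fourier transform is supported in $[-1,1]$. For $1\le S\le W/16$, put $\Sigma=W/(16S)\ge1$ and define the even probability density
$$\kappa_S(u)=c_S\,S\,J(Su)\,e^{-u^2/(2\Sigma)}.$$
The normalizing constants $c_S$ are bounded, because $S^2\Sigma\ge1$. We have
$$\int u^2\kappa_S\le CS^{-2},\qquad|\hat\kappa_S(x+iy)|\le C\exp\Big(\frac\Sigma2x^2-\frac\Sigma2(|y|-S)_+^2\Big).\tag{8}$$
For the second bound, write $SJ(Su)$ as a Fourier integral over $[-S,S]$ and integrate in $u$. This bounds $|\hat\kappa_S(x+iy)|$ by
$$c_S\,e^{\Sigma x^2/2}\sqrt{\Sigma/2\pi}\int_{-S}^Se^{-\Sigma(y-\xi)^2/2}\,d\xi,$$
and the Gaussian tail bound gives (8).

**Lemma 6.5 (Non-concentration).** *If $1\le S\le W/16$ and $|u|\le W/4$, then $|(h*\kappa_S)(u)|\le CS/W$.*

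*Proof.* The function $\hat\nu$ is entire, with $\hat\nu(0)=1$ and $|\hat\nu(z)|\le e^{|z|}$. By Jensen's formula, it has at most $8eS$ zeros in $|z|\le8S$, counted with multiplicity. Apply Fact 6.4 with $r=8S$. The excluded discs have total diameter at most $2S$, so there is $\rho\in[4S,8S]$ such that
$$|\hat\nu(z)|\ge e^{-CS}\quad\text{on }|z|=\rho.$$
Note that $\rho\le W/2$.

Fix $|u|\le W/2$. Fourier inversion gives
$$(h*\kappa_S)(u)=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\big(\hat h_+(z)-\hat h_-(z)\big)\hat\kappa_S(z)e^{zu}\,dz.$$
By (8), the part with $|z|>\rho$ contributes $O(e^{-cW})$.

The transforms $\hat h_+$ and $\hat h_-$ are analytic in the right and left half-planes, respectively, and continuous up to the axis. Move the remaining segment to the right semicircle of radius $\rho$ for $\hat h_+$, and to the left semicircle for $\hat h_-$. Because of the minus sign, the two arcs combine into the positively oriented circle. Substituting $\hat h_\pm=(\hat\mu+\hat e_\pm)/\hat\nu$ gives the main term
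$$P(u)=\frac1{2\pi i}\oint_{|z|=\rho}\frac{\hat\mu(z)}{\hat\nu(z)}\hat\kappa_S(z)e^{zu}\,dz$$
and two error integrals involving $\hat e_\pm$.

For $z=x+iy$ on the circle, $|x|\le8S$ implies $\Sigma x^2/2\le W|x|/4$. By Lemma 6.2(a) and (8), the error integrands are at most
$$C\exp\Big(CS-\Big(\frac W4-1\Big)|x|-\frac\Sigma2(|y|-S)_+^2\Big).$$
Since $\rho\ge4S$, either $|x|\ge2S$ or $|y|\ge2S$. In both cases the exponent is at most $CS-WS/32$. The circle has length at most $16\pi S$, and $W$ is large. We conclude that
$$|h*\kappa_S-P|\le Ce^{-cW}\quad\text{on }[-W/2,W/2].\tag{9}$$

By the residue theorem, $P$ lies in the span of the functions $u^je^{z_0u}$, where $z_0$ is a zero of $\hat\nu$ inside the circle and $j$ is less than its multiplicity. This space is translation-invariant and has dimension at most $8eS$. By (9),
$$\int_{-W/2}^{W/2}|P|\le\|h\|+CWe^{-cW}\le C.$$
Fact 6.3 with $d=W/4$ gives $|P|\le CS/W$ on $[-W/4,W/4]$. A second use of (9) completes the proof. ∎

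### 6.3 Stability of the true distribution

**Theorem 6.6 (Stability).** *We have $d_{\rm top}(\mu,\nu)\le C/W$ and $d_{\rm W}(\mu,\nu)\le C(\ln W)/W$.*

*Proof.* Let $\Delta=F_\mu-F_\nu$, which is supported in $[-1,1]$. Define
$$H_+(u)=(h_+-\delta)((-\infty,u]),\qquad H_-(u)=(h_--\delta)((u,\infty)),\qquad H=H_++H_-.$$
Then $H_+=H\mathbf 1_{[0,\infty)}$ and $DH=h$. The definition of $e_\pm$ gives
$$H_+*\nu=\Delta+G_+,\qquad H*\nu=G_++G_-.\tag{10}$$

Let $w$ be measurable and supported in $[-1,1]$, with $|w|\le1$. Put
$$\chi=(w*\check\nu)\mathbf 1_{[0,\infty)},\qquad\Theta(u)=\int_{-\infty}^u(\chi-\chi*\check\nu).$$
The function $\chi$ is supported in $[0,2]$ and satisfies $|\chi|\le1$. The function $\Theta$ is $2$-Lipschitz and supported in $[-1,3]$. By (10),
$$\int w\Delta=\int\chi H-\int wG_+,\qquad\int\chi H=\int\Theta'H+\int\chi\,(G_++G_-).$$
Integration by parts and Lemma 6.2(b) now give
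$$\int w\Delta=-\int\Theta\,dh+O(1/W).\tag{11}$$

Choose $j_*$ with $W/32<2^{j_*}\le W/16$. Put $\kappa^{(j)}=\kappa_{2^j}$ for $0\le j\le j_*$, and $\kappa^{(-1)}=0$. By (8), $\Theta*\kappa^{(j_*)}*\kappa^{(j_*)}$ is uniformly within $C/W$ of $\Theta$. Telescoping differences of squares, and using that the kernels are even, we obtain
$$\int\Theta\,dh=O(1/W)+\sum_{j=0}^{j_*}\int\Theta_j\cdot\big(h*(\kappa^{(j)}+\kappa^{(j-1)})\big),\qquad\Theta_j=\Theta*(\kappa^{(j)}-\kappa^{(j-1)}).$$

For $|u|>W/4$, Chebyshev's inequality and (8) give $|\Theta_j(u)|\le C4^{-j}W^{-2}$. Since $\|h\|\le C$, this region contributes $O(W^{-2})$ in total. For $|u|\le W/4$ we apply Lemma 6.5. With (11), this yields
$$\Big|\int w\Delta\Big|\le\frac CW\Big(1+\sum_{j=0}^{j_*}2^j\|\Theta_j\|_1\Big).\tag{12}$$

If $w=\mathbf 1_{[t,1]}$ with $|t|\le1$, then $\chi$ has total variation at most $3$, so $\|D^2\Theta\|\le6$. Taylor's formula and evenness give
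$$\|\Theta*\kappa_S-\Theta\|_1\le\tfrac12\|D^2\Theta\|\int u^2\kappa_S\le CS^{-2}.$$
Thus $\|\Theta_j\|_1\le C4^{-j}$, and the sum in (12) is bounded. The first claim follows from (2).

If $w=\operatorname{sign}\Delta$, we use $\|\Theta*\kappa_S-\Theta\|_1\le\|\Theta'\|_1\int|u|\kappa_S\le C/S$ instead. The sum in (12) is then $O(\ln W)$, which proves the second claim. ∎

### 6.4 The estimator and the upper bounds

Enumerate a countable subset of $\mathcal P_K$ whose pairs of output c.d.f.s are dense, in supremum norm, among all such pairs. The estimator returns the first instance whose two c.d.f.s are within $2n^{-1/4}$ of the empirical ones. If there is none, it returns the first instance in the list.

By the Dvoretzky–Kiefer–Wolfowitz inequality [15], both empirical c.d.f.s are within $n^{-1/4}$ of their targets with probability at least $1-4e^{-2\sqrt n}$. On this event, the true and returned instances satisfy our standing assumption with $\eta=3n^{-1/4}$. Then $W\asymp\sqrt{\ln n}$. All errors considered are at most $2$, so the complementary event is negligible. Theorem 6.6 gives the upper bounds in Theorem 3.3.

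*Proof of Theorem 3.4(a).* We report the corresponding outputs of the returned instance. Put $Y=sa_2A+b_2B$. Let $g_\beta\propto e^{-\beta Y}$, and let $\mathcal E(\beta)$ be its entropy. Then $f_{s,\tau}=g_\beta$, where $\mathcal E(\beta)=\tau$.

Since $c\le Y''\le C$, comparison with Gaussian integrals gives $\mathcal E(\beta)=-\frac12\ln\beta+O(1)$. So the solutions $\beta$ and $\tilde\beta$ for the two instances lie in a fixed interval $[c,C]$. On this interval,
$$\mathcal E'(\beta)=-\beta\operatorname{Var}_{g_\beta}(Y)\le-c,\qquad\|\partial_\beta g_\beta\|_1\le C.$$
The variance bound holds because $g_\beta\ge c$ and $Y'\ge c$ on $[2,3]$.

By Lemma 6.1, $|Y-\tilde Y|\le Ce^{-W^2}$ on $[-W,W]$. Both functions also satisfy quadratic bounds as in (7). Splitting integrals at $\pm W$ gives, uniformly on the interval,
$$|\mathcal E(\beta)-\tilde{\mathcal E}(\beta)|+\|g_\beta-\tilde g_\beta\|_1\le Ce^{-cW^2}.$$
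Hence the two solutions satisfy $|\beta-\tilde\beta|\le Ce^{-cW^2}$. It follows that $\|f_{s,\tau}-\tilde f_{s,\tau}\|_1\le Cn^{-c}$, uniformly in $s$ and $\tau$. ∎

*Proof of Theorem 3.4(b).* Run the same estimator over the instances with the known loss. Then $M=L$, so $h_+=p_+\delta$ and $G_+=p_+F_\nu-F_\mu$. On $[1,2]$ this function equals $p_+-1$. Lemma 6.2(b) therefore gives $|p_+-1|\le Ce^{-W^2/3}$. Applied on $[-1,1]$, it then gives $d_{\rm W}(\mu,\nu)\le Ce^{-W^2/3}\le Cn^{-c}$. ∎

### 6.5 The lower bound

A loss in $\mathcal P_K$ cannot carry the oscillation of Lemma 4.2 forever, because its second derivative is monotone and bounded. It can carry an oscillation of amplitude about $1/W$ over a window of length $W$.

Let $W\ge2$. In Lemma 4.2 take
$$g(v)=\tfrac{35}{32}(1-v^2)_+^3,\qquad\omega=4,\qquad t=\frac1{28W},\qquad D^2L(u)=\Big(\frac32-\frac{\min(u,W)}{4W}\Big)\mathbf 1_{u\ge0}.$$
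On $[-1,1]$,
$$g+sg''=\tfrac{35}{32}(1-v^2)\big[(1-v^2)^2-6s(1-5v^2)\big].$$
This is nonnegative for $0\le s\le1/6$, since $(1-v^2)^2\ge\max(0,1-5v^2)$. So $\mu$ and $\nu$ are probability densities on $[-1,1]$. Both are even, and therefore
$$\mathrm{Top}_\mu(\tfrac12)-\mathrm{Top}_\nu(\tfrac12)=\frac t{16}\int_0^1v\,g''(v)\,dv=\frac{t\,g(0)}{16}\ge\frac cW.\tag{13}$$

For $0<u\le W$, direct integration gives
$$M''(u)=L''(u)+t\Big(\frac32\cos4u-\frac{\sin4u}{16W}\Big).$$
This function has derivative at most $-1/(4W)+7t=0$, and its values lie in $[1,2]$. Modify $M$ beyond $W$ by holding $M''$ at the value $M''(W)$. With $(\alpha_1,\alpha_2)=(1,2)$ and $\gamma_1=\gamma_2=1$, both $(\mu,L)$ and $(\nu,M)$ now define instances in $\mathcal P_K$.

The modification does not affect $\tilde A$ or $\tilde B$ on $|x|\le W-1$. By Lemma 4.2, the unnormalized densities (1) of the two instances agree there. They are bounded by $Ce^{-cx^2}$ and have integrals at least $c$. Hence corresponding outputs are within $Ce^{-cW^2}$ in total variation.

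Take $W$ to be a large constant multiple of $\sqrt{\ln n}$. The laws of the $2n$ scores under the two instances are then within $1/2$ in total variation. By (13) and the triangle inequality, the two expected $d_{\rm top}$ errors of any estimator sum to at least $c/(2W)$. The same argument applies to $d_{\rm W}$ by (2). This completes the proof of Theorem 3.3. ∎

The two instances share their $\alpha_i$ and $\gamma_i$, so the lower bound holds even if these parameters are known.

## 7 Conclusion, limitations, and future work

In the model of [4], two groups facing different risk aversion can take the place of both an unbiased reference group and a known loss. The price depends on the question asked. Predicting scores after an intervention takes polynomially many observations, whereas learning the true utility of the top candidates takes $\exp(\Theta(\varepsilon^{-2}))$. Outside knowledge of the loss brings the latter cost down to a polynomial.

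We have kept the assumption that the groups share one true distribution, and we require them to share one loss. Our results concern translation-invariant losses on the whole line. They do not cover the log-ratio loss on $[1,\infty)$, bounded score ranges, or the additional shift used in the experiments of [4].

The minimax rate is proved for the near-quadratic class $\mathcal P_K$, and other growth rates of the loss may give other powers of $\ln n$. We do not know whether the factor $\ln\ln n$ is needed for the Wasserstein distance, and we have not optimized the exponents in Theorem 3.4.

## References

[1] H. W. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[2] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134:3243–3246, 2006.

[3] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy. Deconvolution of repeated measurements corrupted by unknown noise. arXiv:2409.02014.

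[4] L. E. Celis, A. Kumar, A. Mehrotra, and N. K. Vishnoi. Bias in evaluation processes: An optimization-based model. *NeurIPS*, 2023. arXiv:2310.17489.

[5] A. Delaigle and P. Hall. Methodology for non-parametric deconvolution when the error distribution is unknown. *J. R. Stat. Soc. B* 78, 2016.

[6] L. Döring, M. Savov, L. Trottner, and A. R. Watson. The uniqueness of the Wiener–Hopf factorisation of Lévy processes and random walks. arXiv:2312.13106.

[7] G. Elliott, I. Komunjer, and A. Timmermann. Estimation and testing of forecast rationality under flexible loss. *Rev. Econ. Stud.* 72, 2005.

[8] V. Emelianov, N. Gast, K. P. Gummadi, and P. Loiseau. On fair selection in the presence of implicit variance. *EC*, 2020.

[9] É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[10] M. H. Hayes, J. S. Lim, and A. V. Oppenheim. Signal reconstruction from phase or magnitude. *IEEE Trans. Acoust. Speech Signal Process.* 28, 1980.

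[11] J. Kleinberg and M. Raghavan. Selection problems in the presence of implicit bias. *ITCS*, 2018.

[12] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20, 1967.

[13] B. Ya. Levin. *Distribution of Zeros of Entire Functions*. American Mathematical Society, revised edition, 1980.

[14] R. P. Lieli and M. B. Stinchcombe. On the recoverability of forecasters' preferences. *Econometric Theory* 29, 2013.

[15] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.

[16] D. J. Newman. Simple analytic proof of the prime number theorem. *Amer. Math. Monthly* 87, 1980.

[17] L. Schwartz. Théorie générale des fonctions moyenne-périodiques. *Ann. of Math.* 48, 1947.

[18] G. Xu, H. Liu, L. Tong, and T. Kailath. A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 1995.
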